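\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Overlapping Schwarz Methods with Small Coarse Spaces for Independent Random Coefficients in 3D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study overlapping additive Schwarz methods for a scalar elliptic problem on a cube, where the coefficient takes independent, identically distributed positive values on the cubic cells of the fine mesh. No bound or moment condition is imposed on the distribution. We construct an adaptive coarse space, without eigenvalue problems, for which the condition number is $O(\chi H/\delta)$ and the expected number of coarse functions per subdomain is $O(1+(H/h)^2e^{-c\delta/h})$. Here $\chi$ is the ratio of two quantiles of the distribution, taken at a fixed distance on either side of the percolation threshold, and the constants depend only on that distance. For two materials with a noncritical volume fraction one can take $\chi=1$ at any contrast. For such media we prove a lower bound of the same exponential form for all contrast-robust coarse spaces. Thus an overlap of order $h\log(H/h)$ is necessary and sufficient for robustness with a bounded expected number of coarse functions per subdomain. A variant with subdomains adapted to the medium has condition number $O(\chi)$ and an expected cost which is linear in the number of unknowns.
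\end{abstract}

\section{Introduction}

For an elliptic problem with constant coefficient, the two level overlapping Schwarz method needs one coarse function per subdomain, and its condition number is $O(H/\delta)$, cf. \cite{DW,TW}. Here $H$ is the subdomain size, $\delta$ is the overlap, and $h$ will be the mesh size. For highly varying coefficients the coarse space is usually enriched adaptively. Eikeland, Marcinkowski and Rahman \cite{EMR} showed that in 3D this can be done with eigenvalue problems on the faces and edges of the subdomains alone. Like most results of this kind, theirs bounds the condition number and leaves the size of the coarse space to be discovered at run time. At high contrast, a face problem has a small eigenvalue for each isolated piece in which the conducting material meets the face. A few channels produce a few pieces, but in a disordered medium their number is proportional to the area of the face. We ask how many coarse functions such a medium really requires.

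We consider coefficients with independent, identically distributed values $\alpha_z$ on the cubic cells $z$ of the fine mesh. Let $p_c$ be the site percolation threshold for cells that touch at a node; numerically $p_c\approx0.098$. Fix a small $\eps>0$, and choose $\alpha_-\le\alpha_+$ such that
\begin{equation}\label{eq:chi}
\Prob(\alpha_z\ge\alpha_-)\ge p_c+\eps,\qquad \Prob(\alpha_z>\alpha_+)\le p_c-\eps,\qquad \chi:=\alpha_+/\alpha_- .
\end{equation}
The ratio $\chi$ takes the place of the contrast in our estimates. It is finite for every distribution on $(0,\infty)$, however heavy its tails. If $\alpha_z=K>1$ with probability $p$ and $\alpha_z=1$ otherwise, and $|p-p_c|\ge\eps$, then we can take $\chi=1$ for every $K$. With constants in the upper bounds that depend only on $\eps$, we prove the following.
\begin{enumerate}
\item For cubic subdomains and any $h\le\delta\le H$, there is an explicit coarse space with condition number at most $C\chi H/\delta$ for every realization. The expected number of its functions per subdomain is at most
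\[
C\big(1+(H/h)^2e^{-c\delta/h}\big)
\]
(Theorem~\ref{thm:upper}).
\item For two materials and $\delta\le H/20$, every coarse space which is robust as $K\to\infty$ has on average at least $(H/h)^2e^{-C_p\delta/h}$ functions per subdomain. In particular, with minimal overlap, as in \cite{EMR}, its dimension must be a fixed fraction of the number of interface nodes. Moreover, the factor $\chi$ in the first result cannot be replaced by $o(\chi)$ (Theorem~\ref{thm:lower} and Remark~\ref{rem:sharp}).
\item With subdomains adapted to the medium, and the constant coefficient Laplacian as the coarse problem, the condition number is at most $C\chi$. The expected cost of constructing and applying this preconditioner is linear in the number of unknowns (Theorem~\ref{thm:linear}).
\end{enumerate}

To explain the construction, recall that a stable splitting requires a bound for $\int\alpha|\nabla\theta|^2|u-u_0|^2$, where $\theta$ belongs to a partition of unity and $u_0$ is the coarse part of $u$. Enrichment makes $u-u_0$ small. We instead compose the standard partition of unity and the standard coarse functions with a map $\Phi$ which is close to the identity. This map is constant on the small well conducting clusters at all levels of the coefficient, and it varies only near three stacks of bent surfaces. Each surface is chosen so that, after local averaging, the usual two dimensional Poincar\'e inequality holds on it. The analysis therefore rests on lower dimensional problems, as in \cite{EMR}, but on surfaces where only the constants have small energy. Surfaces from different stacks cross each other, and this ties all the constants together.

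Spectral coarse spaces have been developed in \cite{GE,GenEO,HKKR,HS}, among many other works. The general a priori bounds for local spectral spaces depend on the contrast. The recent estimate of \cite{HMP} gives decay in 3D once the number of local functions exceeds the contrast. Small coarse spaces are known to be robust under geometric conditions, such as isolated inclusions \cite{GLS} or quasi-monotonicity \cite{PS}. For random media, the analyses of the iterative methods in \cite{AHKM,KMV} have contrast dependent constants. The closest earlier result is that of Gu \cite{Gu}. It treats supercritical independent conductances with values in $\{0\}\cup[\Lambda^{-1},1]$, with constants depending on $\Lambda$ and a polylogarithmic number of inner iterations. Graph Laplacian solvers apply to all coefficients. They have linear complexity for planar graphs \cite{KM}, while the general bound of \cite{JS} has an additional power of an iterated logarithm. We know of no earlier sharp estimate for the size of a robust coarse space in a random medium.

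Several ideas are borrowed. That a strongly disordered network is governed by the critical quantile is the critical path principle of \cite{AHL}, and the term pond comes from invasion percolation. A different coarse-grained notion of contrast is used in high contrast homogenization, cf. \cite{AKL}. Good blocks, Poincar\'e inequalities and graded partitions for percolation clusters appear in \cite{AP,Barlow,AD}. Our surfaces are a variant of the stacked Lipschitz surfaces of Holroyd and Martin \cite{HM}, which extend \cite{DDGHS}. Coefficient adapted partitions of unity are central to \cite{GLS}, and coarse functions are composed with harmonic coordinates in \cite{OZ}.

Sections~\ref{sec:problem} and~\ref{sec:asm} fix the setting, and Section~\ref{sec:coarse} introduces the coarse space. Section~\ref{sec:conv} contains the convergence estimate, which holds for every coefficient. Randomness enters in Section~\ref{sec:dim}, where we estimate the dimension. The method of linear complexity is the subject of Section~\ref{sec:linear}.

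\section{Differential problem and discrete formulation}\label{sec:problem}

From now on lengths are measured in units of $h$, so that $h=1$. Let $\Omega=(0,n)^3$. We seek $u\in H^1_0(\Omega)$ with
\[
a(u,v):=\int_\Omega\alpha\nabla u\cdot\nabla v\,dx=\int_\Omega fv\,dx\qquad\forall v\in H^1_0(\Omega).
\]
The \emph{cell} $z\in\Z^3$ is the cube $z+[0,1]^3$. Its \emph{nodes} are its eight corners, one of which is $z$. Each cell is cut into six tetrahedra around its main diagonal, and the problem is discretized in the space $V_h\subset H^1_0(\Omega)$ of continuous piecewise linear functions. Functions of $V_h$ are extended by zero and identified with their nodal values. Products and compositions are formed node by node.

The coefficient equals $\alpha_z\in(0,\infty)$ on the cell $z$. We take it to be defined for all $z\in\Z^3$. The values outside $\Omega$ do not affect the problem, and our constructions use them only in a collar of bounded width, where they may be generated artificially. The probabilistic results are proved under the following assumption.

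\medskip\noindent
\textbf{Assumption (R).} The $\alpha_z$ are independent and identically distributed, and \eqref{eq:chi} holds with $0<\eps<\min\{p_c,1-p_c\}$.
\medskip

Distances are taken in the maximum norm $|\cdot|$. We put $\Lambda_r(x)=\{y\in\Z^3:|y-x|\le r\}$, $\Lambda_r=\Lambda_r(0)$ and $\partial\Lambda_r=\Lambda_r\setminus\Lambda_{r-1}$. Points of $\Z^3$ at distance one are \emph{adjacent}. Paths, connectedness and $p_c$ always refer to this adjacency. A \emph{$t$-path} is a path of cells with $\alpha_z\ge t$, and a \emph{$t$-cluster} is a connected component of such cells.

We write $a(u)=a(u,u)$, and $a_Z(u)$ for the contribution of a set $Z$ of cells. If $\osc_zu$ is the oscillation of $u$ over the nodes of $z$, then $a_Z(u)$ is equivalent to $\sum_{z\in Z}\alpha_z(\osc_zu)^2$, with absolute constants. Hence, if $x,x'$ are nodes of two cells joined by a $t$-path in $Z$, the Cauchy--Schwarz inequality gives
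\begin{equation}\label{eq:path}
t\,|u(x)-u(x')|^2\le C\,(\#Z)\,a_Z(u),\qquad u\in V_h .
\end{equation}

\section{Additive Schwarz method}\label{sec:asm}

Let $\Omega$ be divided into $N\ge8$ cubes $\Omega_i$ of integer side $H$, with interface $\Gamma=\bigcup_i\partial\Omega_i\setminus\partial\Omega$. For an integer $1\le\delta\le H$, let $\Omega_i'=\{x\in\Omega:\dist(x,\Omega_i)<\delta\}$ and $V_i=V_h\cap H^1_0(\Omega_i')$. A point belongs to at most 27 of the $\Omega_i'$. Given a coarse space $V_0\subset V_h$, let $P_i$ be the $a$-orthogonal projection onto $V_i$. We denote by $\kappa(V_0)$ the condition number of
\[
P=P_0+P_1+\dots+P_N .
\]
For $w\in V_h$, let $\mathcal Hw\in V_h$ be the function of least energy that agrees with $w$ on $\Gamma$, that is, the discrete harmonic extension.

\begin{lem}\label{lem:abstract}
Let $W\subset V_h$ be a subspace. Suppose that every $u\in V_h$ can be written as $u=w+\sum_{i=1}^Nu_i$ with $w\in W$, $u_i\in V_i$ and $\sum_ia(u_i)\le\Theta\,a(u)$. Then $\kappa(\mathcal HW)\le C(1+\Theta)$, with an absolute constant $C$.
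\end{lem}
\begin{proof}
Finite overlap gives $a(w)\le C(1+\Theta)a(u)$ and $\lambda_{\max}(P)\le28$. The function $w$ is the $a$-orthogonal sum of $\mathcal Hw$ and of functions in $V_h\cap H^1_0(\Omega_i)\subset V_i$. Thus $u$ has a splitting over $\mathcal HW,V_1,\dots,V_N$ of total energy at most $C(1+\Theta)a(u)$. This bounds $\lambda_{\min}(P)^{-1}$, cf. \cite[Chapter 2]{TW}.
\end{proof}

\section{Coarse space with enrichment}\label{sec:coarse}

The construction has three parameters, an integer $k\ge1$ and numbers $0<\alpha_-\le\alpha_+$. We put $\chi=\alpha_+/\alpha_-$. In this section and the next, the parameters and the coefficient are arbitrary. The symbols $\preceq$ and $\asymp$ hide constants that depend only on $k$.

\subsection{Ponds and blocks}

\begin{defn}
A cell $z$ is \emph{$t$-long} if it belongs to a $t$-cluster of diameter at least $k$. It is \emph{free} if it is $\alpha_z$-long, and \emph{trapped} otherwise. A \emph{pond} is a connected component of the set of trapped cells.
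\end{defn}

Whether $z$ is $t$-long can be read off from $\Lambda_k(z)$. A finite connected set of trapped cells lies in the $\alpha_z$-cluster of its cell $z$ with the smallest coefficient. Hence every pond has diameter less than $k$. Different ponds have no node in common.

Let $[x]=\lfloor x/k\rfloor$, componentwise. The \emph{block} $b\in\Z^3$ consists of the cells $z$ with $[z]=b$. We fix one cell in each pond. If $x$ is a node of a pond, let $\hat x$ be this cell, and otherwise let $\hat x=x$. For every node $x$ of a cell $z$ we have $|\hat x-z|\le k$, and so
\begin{equation}\label{eq:hat}
\big|[\hat x]-[z]\big|\le1 .
\end{equation}

\begin{defn}
A block $b$ is \emph{exterior} if $\Lambda_{3k}(kb)$ contains no cell of $\Omega$. It is \emph{good} if it is exterior or has the following three properties, and \emph{bad} otherwise.
\begin{itemize}
\item[(G1)] Every free cell $z$ of the block has $\alpha_z\le\alpha_+$.
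\item[(G2)] The block contains an $\alpha_-$-long cell.
\item[(G3)] For every $t\le\alpha_-$, any two $t$-long cells in $\Lambda_{2k}(kb)$ are joined by a $t$-path in $\Lambda_{3k}(kb)$.
\end{itemize}
\end{defn}

There are finitely many bad blocks, and the status of $b$ depends only on the cells in $\Lambda_{3k}(kb)$.

\subsection{Adapted coordinates}

Fix a direction $\nu\in\{1,2,3\}$. For adjacent blocks put $\tau_\nu(b,b')=0$ if $b'_\nu=b_\nu+1$ or if one of $b,b'$ is bad, and $\tau_\nu(b,b')=1$ otherwise. Define
\begin{equation}\label{eq:phi}
\varphi_\nu(b)=\min\Big\{\sum_{l=1}^m\tau_\nu(b^{l-1},b^l)+\lfloor b^m_\nu/2\rfloor\Big\},
\end{equation}
the minimum being taken over all paths of blocks $b=b^0,\dots,b^m$ with $m\ge0$. The expression in braces equals $\lfloor(b_\nu+X)/2\rfloor$, where
\begin{equation}\label{eq:X}
X=\sum_{l=1}^m\big(2\tau_\nu(b^{l-1},b^l)+b^l_\nu-b^{l-1}_\nu\big).
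\end{equation}
A step between good blocks contributes at least $1$ to $X$, and any other step at least $-1$. Erasing loops does not increase $X$. Therefore the minimum is attained on a self-avoiding path, and $b_\nu-2\varphi_\nu(b)$ is a nonnegative bounded function of $b$.

For adjacent blocks we have $\varphi_\nu(b)\le\tau_\nu(b,b')+\varphi_\nu(b')$. Consequently,
\begin{equation}\label{eq:phiprop}
\begin{gathered}
|\varphi_\nu(b)-\varphi_\nu(b')|\le1,\qquad \varphi_\nu(b)\le\varphi_\nu(b')\ \text{ if } b_\nu'=b_\nu+1,\\
\varphi_\nu(b)=\varphi_\nu(b')\ \text{ if $b$ or $b'$ is bad}.
\end{gathered}
\end{equation}

\begin{defn}
With $\varphi=(\varphi_1,\varphi_2,\varphi_3)$, let
\[
\Phi(x)=2k\,\varphi([\hat x]),\qquad d(x)=3k+k\,\big|[x]-2\varphi([x])\big|,\qquad x\in\Z^3 .
\]
A cell is \emph{active} if $\Phi$ is not constant on its nodes. For $j\in\Z$ let
\[
\Sigma_{\nu j}=\{b:\ \varphi_\nu(b)=j,\ \varphi_\nu(b-e_\nu)=j-1\},\qquad \Sigma=\bigcup_{\nu,j}\Sigma_{\nu j}.
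\]
\end{defn}

\begin{lem}\label{lem:Phi}
\begin{itemize}
\item[(i)] $|\Phi(x)-x|\le d(x)$, and $|\Phi(x)-\Phi(x')|\le4k$ for nodes $x,x'$ of the same cell.
\item[(ii)] For each $\nu$ the sets $\Sigma_{\nu j}$ are disjoint and consist of good blocks. Each of them is the graph, in direction $\nu$, of a $1$-Lipschitz function $f_{\nu j}:\Z^2\to\Z$.
\item[(iii)] An active cell $z$ of $\Omega$ is free and has $\alpha_z\le\alpha_+$. There is $b\in\Sigma$ with $|kb-z|\le2k$.
\end{itemize}
\end{lem}
\begin{proof}
By \eqref{eq:hat} and \eqref{eq:phiprop}, $|\Phi(x)-2k\varphi([z])|\le2k$ for the nodes $x$ of a cell $z$. This gives (i).

Write a block as $(y,t)$, where $t$ is its coordinate in direction $\nu$. As a function of $t$, $\varphi_\nu$ increases from $-\infty$ to $\infty$ in steps of $0$ or $1$. Thus $\Sigma_{\nu j}$ is the graph of $f_{\nu j}(y)=\min\{t:\varphi_\nu(y,t)\ge j\}$. The second property in \eqref{eq:phiprop} shows that this function is $1$-Lipschitz, and the third that its graph contains no bad block.

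The map $\Phi$ is constant on each pond, so an active cell $z$ is free. By \eqref{eq:hat} there are $\nu,j$ and adjacent blocks $(y',t')$, $(y,t)$, one of them equal to $[z]$, with $\varphi_\nu(y',t')<j=\varphi_\nu(y,t)$. Hence $[z]$ is good. It is not exterior, so (G1) applies. Finally $t\ge f_{\nu j}(y)\ge f_{\nu j}(y')-1\ge t'$. The block $b=(y,f_{\nu j}(y))\in\Sigma$ is therefore within distance one of $[z]$.
\end{proof}

\subsection{The coarse space}

Let $L$ be an integer with $\delta\le L\le H$, and let $\psi_v$, $v\in L\Z^3$, be the trilinear hat functions of the grid $L\Z^3$. A grid point $v$ is \emph{regular} if $d\le\delta/2$ on $\Lambda_{35L}(v)$. It is \emph{inner} if $v\in[2L,n-2L]^3$. For regular $v$ put
\[
\Psi_v=\psi_v\circ\Phi\ \text{ on }\Lambda_{2L}(v),\qquad \Psi_v=0\ \text{ elsewhere}.
\]
By Lemma~\ref{lem:Phi}(i), $\Psi_v(x)\ne0$ implies $|x-v|<3L/2$. In particular $\Psi_v\in V_h$ if $v$ is also inner.

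Let $D$ be the set of nodes of $\Omega$ within distance $2L$ of a grid point that is not regular. At every other node of $\Omega$ we have $d\le\delta/2$, and hence $\sum_{v\text{ regular}}\Psi_v=1$. The enrichment consists of the fine nodal basis functions $\phi_x$ of the nodes in $D$.

\begin{defn}\label{def:V0}
The coarse space is $V_0=\mathcal HW$, where
\[
W=\operatorname{span}\{\Psi_v:\ v\text{ regular and inner}\}+\operatorname{span}\{\phi_x:\ x\in D\}.
\]
\end{defn}

Only the generators that do not vanish on $\Gamma$ contribute to $V_0$. Each of them gives a function supported in a bounded number of subdomains.

\section{Convergence estimate for the preconditioned system}\label{sec:conv}

\begin{thm}\label{thm:cond}
For every coefficient, the coarse space of Definition~\ref{def:V0} satisfies
\[
\kappa(V_0)\preceq\chi\,\frac L\delta\le\chi\,\frac H\delta .
\]
\end{thm}

The proof follows four lemmas. In every good block $b$ fix a cell $z_b$, which is taken to be $\alpha_-$-long unless $b$ is exterior. For $u\in V_h$ put $\bar u(b)=u(z_b)$. For $Q\subset\R^3$ and a function $g$ on $\Sigma$, let
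\[
\|g\|_Q^2=\alpha_-\sum_{b\in\Sigma,\ kb\in Q}|g(b)|^2 .
\]
We write $\mu(y,r)$ for the mean of $\bar u$ over the blocks $b\in\Sigma$ with $kb\in\Lambda_r(y)$.

\begin{lem}\label{lem:local}
For adjacent good blocks $b,b'$,
\begin{equation}\label{eq:adj}
\alpha_-|\bar u(b)-\bar u(b')|^2\preceq a_{\Lambda_{3k}(kb)}(u).
\end{equation}
For every set $Z$ of active cells of $\Omega$ and every constant $c$,
\begin{equation}\label{eq:active}
\sum_{z\in Z}\alpha_z|u(z)-c|^2\preceq\chi\big(a_{Z+\Lambda_{5k}}(u)+\|\bar u-c\|^2_{Z+\Lambda_{2k}}\big).
\end{equation}
\end{lem}
\begin{proof}
If $b$ or $b'$ is exterior, then $\bar u(b)=\bar u(b')=0$. Otherwise \eqref{eq:adj} follows from (G3) and \eqref{eq:path}.

For $z\in Z$ take $b\in\Sigma$ from Lemma~\ref{lem:Phi}(iii). This block is good and not exterior. Let $t=\min\{\alpha_z,\alpha_-\}$. Both $z$ and $z_b$ are $t$-long, and $\alpha_z\le\chi t\le\chi\alpha_-$. By (G3) and \eqref{eq:path},
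\[
\alpha_z|u(z)-c|^2\preceq\chi\big(a_{\Lambda_{3k}(kb)}(u)+\alpha_-|\bar u(b)-c|^2\big).
\]
Each block is used for a bounded number of cells, so we may sum over $z$.
\end{proof}

The next lemma is the central estimate. It builds a three dimensional Poincar\'e inequality from two dimensional ones.

\begin{lem}\label{lem:poincare}
Let $x,y\in\Z^3$ and $\Lambda_r(y)\subset\Lambda_R(x)$ with $r\le R\le30r$, and suppose that $d\le r$ on $\Lambda_{7R}(x)$. Then the number of $b\in\Sigma$ with $kb\in\Lambda_r(y)$ is $\asymp R^3$, and
\begin{equation}\label{eq:poincare}
\|\bar u-\mu(y,r)\|^2_{\Lambda_R(x)}\preceq R^2a_{\Lambda_{7R}(x)}(u).
\end{equation}
If $(y',r')$ satisfies the same assumptions, then
\begin{equation}\label{eq:means}
\alpha_-R\,|\mu(y,r)-\mu(y',r')|^2\preceq a_{\Lambda_{7R}(x)}(u).
\end{equation}
\end{lem}
\begin{proof}
The assumption implies $r\ge3k$, and $0\le b_\nu-2\varphi_\nu(b)\le r/k-3$ whenever $kb\in\Lambda_{7R}(x)$. The blocks with $kb\in\Lambda_r(y)$ form at least $(r/k)^2$ columns in direction $1$. Along each column $b_1$ increases by at least $2r/k-2$, so $\varphi_1$ increases by at least $r/(2k)$. Every unit increase occurs at a block of $\Sigma$. This proves the first statement.

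Let $s=\lceil R/k\rceil+1$, and consider the cube of blocks $\mathcal Q=\Lambda_{3s}([x])$. For $b\in\mathcal Q$ we have $\Lambda_{3k}(kb)\subset\Lambda_{7R}(x)$ and $0\le b_\nu-2\varphi_\nu(b)\le s$. Put
\[
J_\nu=\{j:\ |2j-[x]_\nu|\le2s\},\qquad\text{so that }\#J_\nu\asymp s .
\]
If $b\in\Sigma_{\nu j}$ and $kb\in\Lambda_R(x)$, then $|b-[x]|\le s$, so $j\in J_\nu$. Conversely, for $j\in J_\nu$ we have $2j\le f_{\nu j}\le2j+s$ over the face of $\mathcal Q$ normal to $e_\nu$. Hence $S_{\nu j}=\Sigma_{\nu j}\cap\mathcal Q$ is a $1$-Lipschitz graph over this whole face.

Let $c_{\nu j}$ be the mean of $\bar u$ on $S_{\nu j}$, and let $E=\alpha_-^{-1}a_{\Lambda_{7R}(x)}(u)$. Neighbouring points of the face correspond to adjacent good blocks, and a block lies on at most three of the surfaces. The Poincar\'e inequality on a square grid and \eqref{eq:adj} give
\begin{equation}\label{eq:2d}
\sum_\nu\sum_{j\in J_\nu}\sum_{b\in S_{\nu j}}|\bar u(b)-c_{\nu j}|^2\preceq s^2E .
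\end{equation}

Now let $\nu\ne\nu'$, $j\in J_\nu$ and $j'\in J_{\nu'}$. Fix the third coordinate at one of its $6s+1$ values. In this slice of $\mathcal Q$ the two surfaces are graphs $b_\nu=f(b_{\nu'})$ and $b_{\nu'}=g(b_\nu)$, where $f$ and $g$ map one side of a square into the other. After linear interpolation, $f\circ g$ has a fixed point, so the two curves meet. Since $f$ and $g$ are $1$-Lipschitz, each curve has a lattice point at distance less than one from the meeting point. We obtain $b\in S_{\nu j}$ and $b'\in S_{\nu'j'}$ in the slice with $|b-b'|\le1$, and
\[
|c_{\nu j}-c_{\nu'j'}|\le|c_{\nu j}-\bar u(b)|+|\bar u(b)-\bar u(b')|+|\bar u(b')-c_{\nu'j'}| .
\]
The pair $(b,b')$ determines $j$, $j'$ and the slice. Therefore a block occurs at most 27 times as $b$, and at most 27 times as $b'$. Squaring and summing, we get from \eqref{eq:2d} and \eqref{eq:adj} that
\[
s\sum_{j\in J_\nu}\sum_{j'\in J_{\nu'}}|c_{\nu j}-c_{\nu'j'}|^2\preceq s^2E .
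\]
Let $c$ be the average of the numbers $c_{1j}$. Jensen's inequality gives $\sum_j|c_{\nu j}-c|^2\preceq E$ for $\nu=2,3$. For $\nu=1$ it gives this bound with the average of the $c_{2j'}$ in place of $c$, and passing to $c$ only decreases the sum. As $\#S_{\nu j}\asymp s^2$, we conclude with \eqref{eq:2d} that $\|\bar u-c\|^2_{\Lambda_R(x)}\preceq\alpha_-s^2E$.

By the first statement, $\|c-\mu(y,r)\|_{\Lambda_R(x)}\preceq\|\bar u-c\|_{\Lambda_r(y)}$. This proves \eqref{eq:poincare}. The estimate \eqref{eq:means} follows from \eqref{eq:poincare}, the triangle inequality and the first statement.
\end{proof}

\begin{lem}\label{lem:layer}
Let $r\le R$ be integers, and suppose that $d\le r$ on $\Lambda_{15R}(x)$. For every slab $S=\{\xi\in\R^3:|\xi_\nu-t|\le3r\}$ and every constant $c$,
\[
\|\bar u-c\|^2_{\Lambda_R(x)\cap S}\preceq rR\,a_{\Lambda_{15R}(x)}(u)+\frac rR\,\|\bar u-c\|^2_{\Lambda_{2R}(x)} .
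\]
\end{lem}
\begin{proof}
Let $y$ run over the grid $(x+r\Z^3)\cap\Lambda_R(x)$, and put $U(y)=\mu(y,r)$. The cubes $\Lambda_r(y)$ cover $\Lambda_R(x)$. Applying Lemma~\ref{lem:poincare} in the cubes $\Lambda_{2r}(y)$, we get
\begin{gather*}
\sum_y\|\bar u-U(y)\|^2_{\Lambda_r(y)}+\alpha_-r^3\sum_{|y-y'|=r}|U(y)-U(y')|^2\preceq r^2a_{\Lambda_{15R}(x)}(u),\\
\alpha_-r^3\sum_y|U(y)-c|^2\preceq\|\bar u-c\|^2_{\Lambda_{2R}(x)} .
\end{gather*}
A grid line in direction $\nu$ has $\asymp R/r$ points, and $\Lambda_r(y)$ meets $S$ for at most nine of them. On such a line,
\[
\max_y|U(y)-c|^2\preceq\frac Rr\sum_{|y-y'|=r}|U(y)-U(y')|^2+\frac rR\sum_y|U(y)-c|^2 .
\]
We multiply by $\alpha_-r^3$, sum over the lines, and insert the two estimates above.
\end{proof}

We also use the following product rule. For a nodal function $0\le\zeta\le1$ and a constant $c$,
\begin{equation}\label{eq:product}
\osc_z\big(\zeta(u-c)\big)\le2\osc_zu+|u(z)-c|\,\osc_z\zeta .
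\end{equation}

\begin{lem}[Stable decomposition]\label{lem:stable}
Every $u\in V_h$ can be written as $u=w+\sum_iu_i$ with $w\in W$, $u_i\in V_i$ and $\sum_ia(u_i)\preceq\chi(L/\delta)\,a(u)$.
\end{lem}
\begin{proof}
If there is no regular grid point, then $W=V_h$. Otherwise $L\ge\delta\ge6k$. Below, $v$ runs over the regular grid points. Put $c_v=\mu(v,L)$ if $v$ is inner, and $c_v=0$ otherwise. In the second case $c_v=\mu(y,L)$ for a suitable $y=v\pm4Le_\nu$, because $u$ vanishes outside $\Omega$. In both cases Lemma~\ref{lem:poincare} gives
\begin{equation}\label{eq:cv}
\|\bar u-c_v\|^2_{\Lambda_{5L}(v)}\preceq L^2a_{\Lambda_{35L}(v)}(u).
\end{equation}

The planes that contain the faces of $\Gamma$ cut $\R^3$ into $N$ boxes, one for each subdomain. Let $\theta_i(\xi)$ be the mean of the indicator function of the $i$th box over the cube of side $\delta$ centred at $\xi$. Then $\sum_i\theta_i=1$ and $|\nabla\theta_i|\preceq1/\delta$, and $\theta_i$ vanishes at distance $\delta/2$ or more from its box. Put
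\[
\zeta_{iv}=(\theta_i\circ\Phi)\,\Psi_v,\qquad u_{iv}=\zeta_{iv}\,(u-c_v),\qquad u_i=\sum_vu_{iv}.
\]
The function $u_{iv}$ vanishes outside $\Omega$, since $v$ is inner or $c_v=0$. On its support $|\Phi(x)-x|\le\delta/2$, so $u_{iv}\in V_i$. Moreover,
\[
u-\sum_iu_i=\sum_vc_v\Psi_v+\Big(1-\sum_v\Psi_v\Big)u\in W .
\]

It remains to estimate $a(u_{iv})$. The cells on which $\zeta_{iv}$ does not vanish identically lie in $\Lambda_{2L-2k}(v)$. On them $\osc_z\zeta_{iv}=0$ unless $z$ is active. By Lemma~\ref{lem:Phi}(i), we always have $\osc_z\zeta_{iv}\preceq1/\delta$. If $z$ is farther than $2\delta$ from the planes bounding the $i$th box, then $\theta_i\circ\Phi$ is constant on $z$, and $\osc_z\zeta_{iv}\preceq1/L$. Let $S$ run over the at most six slabs of half width $3\delta$ around these planes. By \eqref{eq:product} and \eqref{eq:active},
\[
a(u_{iv})\preceq\chi\Big(a_{\Lambda_{3L}(v)}(u)+\frac1{L^2}\|\bar u-c_v\|^2_{\Lambda_{2L}(v)}+\frac1{\delta^2}\sum_S\|\bar u-c_v\|^2_{\Lambda_{2L}(v)\cap S}\Big).
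\]
Lemma~\ref{lem:layer} with $r=\delta$ and $R=2L$, together with \eqref{eq:cv}, yields
\[
a(u_{iv})\preceq\chi\,\frac L\delta\,a_{\Lambda_{35L}(v)}(u).
\]
For each $v$ only a bounded number of the $u_{iv}$ are nonzero, as $L\le H$. The cubes $\Lambda_{35L}(v)$ have bounded overlap, and the lemma follows by summation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Combine Lemmas~\ref{lem:stable} and~\ref{lem:abstract}.
\end{proof}

\section{Dimension of the coarse space}\label{sec:dim}

\begin{thm}\label{thm:upper}
Assume (R). There are $k$ and $C$, depending only on $\eps$, such that the coarse space of Definition~\ref{def:V0} with
\[
L=\min\big\{H,\ \max\{\delta,\lceil e^{\delta/(10k)}\rceil\}\big\}
\]
satisfies $\kappa(V_0)\le C\chi H/\delta$ for every realization, and
\begin{equation}\label{eq:dim}
\E\dim V_0\le CN\big(1+H^2e^{-\delta/(5k)}\big).
\end{equation}
If $\delta\ge10k\log n$, then with probability at least $1-Cn^{-2}$ there is no enrichment, and $V_0$ has at most one basis function per subdomain vertex.
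\end{thm}

\begin{thm}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\delta\le H/20$, and let the $\alpha_z$ be independent, equal to $K>1$ with probability $p$ and to $1$ otherwise. Let $V_0\subset V_h$ be any subspace, depending on the coefficient in any way, such that $\kappa(V_0)\le c_0K\delta^{-6}$ for every realization. Then
\begin{equation}\label{eq:lowA}
\E\dim V_0\ge\tfrac18\,NH^2\,p^{2\delta}(1-p)^{16\delta+18}.
\end{equation}
For a certain volume fraction $p=p(\delta)$, which depends only on $\delta$, we also have
\begin{equation}\label{eq:lowB}
\E\dim V_0\ge c_0\,NH^2\,\delta^{-6}.
\end{equation}
\end{thm}

\begin{remark}\label{rem:sharp}
Fix $p\in(0,1)$ with $p\ne p_c$. By \eqref{eq:dim}, a condition number independent of $K$ can be had with a bounded expected number of coarse functions per subdomain if $\delta\ge C_p\log H$. By \eqref{eq:lowA}, this is impossible if $\delta\le c_p\log H$ and $H\to\infty$.

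Next, the law with $p=p(\delta)$ satisfies (R) with $\chi=K$. If $\delta$ and then $H$ are chosen large, \eqref{eq:lowB} is incompatible with \eqref{eq:dim}. Letting $K\to\infty$, we see that no construction can satisfy \eqref{eq:dim} for all laws with $\chi$ replaced by $o(\chi)$ in the condition number.
\end{remark}

\subsection{Estimates from percolation theory}

Let $\Prob_p$ denote independent site percolation on $\Z^3$ with our adjacency, and let $\pi_p(r)$ be the probability of an open path from $0$ to $\partial\Lambda_r$. We use the Harris and van den Berg--Kesten inequalities \cite{Grimmett}, and two classical facts.
\begin{itemize}
\item[(P1)] If $p<p_c$, then $\pi_p(r)$ decays exponentially in $r$, cf. \cite{AV}.
\item[(P2)] If $p>p_c$, there is almost surely exactly one infinite open cluster, cf. \cite{BK}.
\end{itemize}
The next lemma is a form of the theorem of Grimmett and Marstrand \cite{GM}. That theorem is usually stated for nearest neighbours, so we include a proof, following the seedless scheme of \cite{MT,DKT}.

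\begin{lem}\label{lem:plate}
There are $M$ and $\eta_1>0$, depending only on $\eps$, such that for $p\ge p_c+\eps$ and $m\ge M$, any two sites of the plate $\{0,\dots,m\}^2\times\{0,\dots,M\}$ are joined by an open path in the plate with probability at least $\eta_1$.
\end{lem}
\begin{proof}
Let $q=p_c+\eps/2$ and $\eta>0$. We first find $\ell$ with the following property.
\begin{itemize}
\item[$(*)$] Let $S$ be a connected set that contains $0$ and meets $\partial\Lambda_\ell$, and let $F$ be one of the 24 quarter faces of $\Lambda_\ell$. With $\Prob_q$-probability at least $1-\eta$, an open path in $\Lambda_\ell$ joins $S$ to $F$.
\end{itemize}
The events that two sites belong to the infinite cluster decorrelate as their distance grows. By Chebyshev's inequality, for large $r$ every set of at least $r$ sites misses the infinite cluster with probability at most $(\eta/3)^{24}$. For $\ell>r$ this applies to $S\cap\Lambda_r$. It also applies to $\Lambda_r$, so by symmetry and the Harris inequality, $\Lambda_r$ fails to be joined to $F$ in $\Lambda_\ell$ with probability at most $\eta/3$. By (P2), if $\ell$ is large, then with probability at least $1-\eta/3$ all sites of $\Lambda_r$ that are joined to $\partial\Lambda_\ell$ are joined to each other in $\Lambda_\ell$. This proves $(*)$.

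Put $M=4\ell$, and shift the plate to $T=\{0,\dots,m\}^2\times\{-2\ell,\dots,2\ell\}$. Let $G$ be the square grid of all $v\in\ell\Z^2\times\{0\}$ with $\Lambda_{2\ell}(v)\subset T$, with nearest neighbour edges. Choose $v_0,v_1\in G$ within distance $3\ell$ of the two given sites. Let $\omega$ have law $\Prob_q$. For each edge $vv'$ of $G$ take a further independent percolation, with parameter $\sigma=\eps/200$, on $\Lambda_{2\ell}(v)\cup\Lambda_{2\ell}(v')$. A site is covered by at most 100 of these sets, so the union of all the configurations is dominated by $\Prob_{p_c+\eps}$.

Start from $\omega$, declare $\Lambda_\ell(v_0)$ open, and call $v_0$ reached. Let $S$ always denote the current open cluster of $\Lambda_\ell(v_0)$ in $T$, and $\partial S$ its outer boundary in $T$. As long as an untested edge leads from a reached $v$ to an unreached $v'$, test it: add its configuration, update $S$, and call $v'$ reached if $S$ meets $\Lambda_\ell(v')$.

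We bound the conditional probability that a test fails. Before the test, pick $x\in S\cap\Lambda_\ell(v)$. One quarter face $F$ of $\Lambda_\ell(x)$ lies in $\Lambda_\ell(v')$, and we may assume $S\cap F=\emptyset$. Let $Y$ be the set of sites of $\partial S\cap\Lambda_\ell(x)$ that lie in $F$ or are adjacent to an $\omega$-open path to $F$ in $\Lambda_\ell(x)\setminus(S\cup\partial S)$. Given the successive clusters found so far, $\omega$ still has law $\Prob_q$ outside $S\cup\partial S$. In an unconditioned configuration, every open path from $S$ to $F$ in $\Lambda_\ell(x)$ passes through $Y$. Hence $(*)$ gives $\E(1-q)^{\#Y}\le\eta$. The test succeeds if the added configuration opens a site of $Y$. By Jensen's inequality it fails with probability at most
\[
\E(1-\sigma)^{\#Y}\le\eta^\gamma,\qquad\gamma=\frac{\log(1-\sigma)}{\log(1-q)}\in(0,1).
\]
The reached set therefore dominates the cluster of $v_0$ in bond percolation on $G$ with parameter $1-\eta^\gamma$. For small $\eta$, Peierls' argument shows that it contains $v_1$ with probability at least $1/2$. Finally we require all sites of $T$ within distance $4\ell$ of the two given sites to be open, and apply the Harris inequality.
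\end{proof}

\begin{lem}\label{lem:good}
Assume (R). For every $\eta_0>0$ there is $k$, depending only on $\eps$ and $\eta_0$, such that every block is bad with probability at most $\eta_0$.
\end{lem}
\begin{proof}
Let $k$ be a large multiple of 32. Here $c$ and $C$ depend only on $\eps$. If (G1) fails, a path of cells with $\alpha_z>\alpha_+$ leads from a cell of the block to distance $k/2$. By (P1) this has probability at most $Ck^3e^{-ck}$.

Fix two sites in $\Lambda_{k/8}$. For $r\ge k/8$ let $\mathcal E_r$ be the event that, within $\Lambda_r$, both are joined to $\partial\Lambda_r$ but not to each other. These events decrease in $r$. The shell $\Lambda_{r+M+1}\setminus\Lambda_r$ is a union of six plates. If $p\ge p_c+\eps$, any two of its sites are joined in it with probability at least $\eta_1^3$, by Lemma~\ref{lem:plate} and the Harris inequality. Given a configuration in $\Lambda_r$ that belongs to $\mathcal E_r$, we apply this to two sites adjacent to the two clusters. It follows that $\Prob_p(\mathcal E_{r+M+1})\le(1-\eta_1^3)\Prob_p(\mathcal E_r)$, and so
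\[
\Prob_p(\mathcal E_{k/4})\le Ce^{-ck}\qquad\text{for all }p\ge p_c+\eps .
\]

We need this for all levels at once. Suppose that the set $\{z:\alpha_z\ge t\}$ realizes $\mathcal E_{k/4}$ for some $t\le\alpha_-$. Without changing this set in $\Lambda_{k/4}$, we can raise $t$ until $t=\alpha_-$, or $t=\alpha_w\le\alpha_-$ for some $w\in\Lambda_{k/4}$. Given $\alpha_w=t\le\alpha_-$, the set has law $\Prob_p$ conditioned on $w$ being open, for some $p\ge p_c+\eps$. The conditioning costs a factor of at most $1/p_c$. A union bound over $w$ and over pairs of cells now shows that the following holds with probability at least $1-Ck^9e^{-ck}$: for all $t\le\alpha_-$, any two $t$-long cells $z,z'\in\Lambda_{3k}(kb)$ with $|z-z'|\le k/8$ are joined by a $t$-path in $\Lambda_{k/4}(z)$.

Finally consider the cubes $\Lambda_{k/32}(y)$ with $y\in\frac k{32}\Z^3\cap\Lambda_{2k}(kb)$. Their number is fixed. With probability tending to one as $k\to\infty$, uniformly in the law, each of them contains a cell of an infinite $\alpha_-$-cluster. This gives (G2). These cells are $t$-long for every $t\le\alpha_-$, and any two cells of $\Lambda_{2k}(kb)$ are linked by a chain of them with steps at most $k/8$. This gives (G3).
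\end{proof}

\begin{lem}\label{lem:tail}
Assume (R), and take $k$ from Lemma~\ref{lem:good} with $\eta_0=(52e)^{-1372}$. Then
\[
\Prob\big(d(x)>r\big)\le Ce^{-r/k}\qquad\text{for all }x\in\Z^3,\ r\ge0 .
\]
\end{lem}
\begin{proof}
Suppose that $b_\nu-2\varphi_\nu(b)\ge s\ge2$. A self-avoiding minimizing path in \eqref{eq:phi} then has $X\le1-s$. So it has $m\ge s-1$ steps, and more than half of them touch a bad block. At least $m/4$ of its blocks are bad, and at least $m/1372$ of these are congruent to each other modulo $7\Z^3$. Congruent blocks are bad independently. Summing over paths and over subsets of their blocks, we bound the probability by
\[
\sum_{m\ge s-1}26^m\,2^{m+1}\,\eta_0^{m/1372}=\sum_{m\ge s-1}2e^{-m}\le Ce^{-s}.
\]
The claim follows from the definition of $d$.
\end{proof}

\subsection{Proofs of the two theorems}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $k$ from Lemma~\ref{lem:tail}. The condition number is bounded by Theorem~\ref{thm:cond}. At most $CN(H/L)^2$ of the functions $\Psi_v$ are nonzero on $\Gamma$. The interface has at most $3NH^2$ nodes. If such a node $x$ belongs to $D$, then $d>\delta/2$ somewhere in $\Lambda_{37L}(x)$. Hence
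\[
\E\dim V_0\le CNH^2\big(L^{-2}+L^3e^{-\delta/(2k)}\big).
\]
Our choice of $L$ gives $L^{-2}\le H^{-2}+e^{-\delta/(5k)}$ and $L\le Ce^{\delta/(10k)}$, and \eqref{eq:dim} follows. If $\delta\ge10k\log n$, then $L=H$ and $\Prob(D\ne\emptyset)\le Cn^3e^{-\delta/(2k)}\le Cn^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All constants in this proof are absolute. Let $s=(16\delta+1)^3$. Call a $K$-cluster a \emph{bridge} if it has at most $s$ cells, all its nodes lie in $\Omega$, and it has nodes with first coordinates $t-\delta$ and $t+\delta$ for some $t\in\{H,2H,\dots,n-H\}$. Every subdomain lies on one side of the plane $x_1=t$. So for each $i$, a bridge has a node outside $\Omega_i'$.

Let $Z_1,\dots,Z_J$ be the bridges, and pick a node $x_j$ of $Z_j$. We claim that $\dim V_0\ge J$. Otherwise there is $\beta\in\R^J$ with $\sum_j\beta_j^2=1$ such that the functional $F(v)=\sum_j\beta_jv(x_j)$ vanishes on $V_0$. Let $u\in V_h$ solve $a(u,\cdot)=F$, so that $P_0u=0$. A function $v\in V_i$ vanishes at a node of every bridge, so $K|v(x_j)|^2\le Cs\,a_{Z_j}(v)$ by \eqref{eq:path}. Consequently,
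\[
a(Pu,u)=\sum_{i=1}^N\sup_{v\in V_i}\frac{F(v)^2}{a(v)}\le\frac{Cs}K\sum_{i=1}^N\ \sum_{x_j\in\Omega_i'}\beta_j^2\le\frac{Cs}K .
\]
Let $g\in V_h$ equal $\beta_j$ at the nodes of $Z_j$, and zero at all other nodes. It is constant on every cell with coefficient $K$, so $a(g)\le Cs$. Thus $a(u)\ge F(g)^2/a(g)\ge1/(Cs)$. As $\lambda_{\max}(P)\ge1$, we get $\kappa(V_0)\ge K/(Cs^2)$. This contradicts the assumption if $c_0$ is small, and the claim is proved. It remains to estimate $\E J$.

A straight rod of $2\delta$ cells with coefficient $K$, whose $16\delta+18$ neighbours have coefficient $1$, is a bridge if it is normal to one of the planes $x_1=t$, centred on it, and away from $\partial\Omega$. There are $(n/H-1)(n-2)^2\ge NH^2/8$ such positions. This proves \eqref{eq:lowA}.

For \eqref{eq:lowB} let $m=2\delta$, and choose $p$ such that $\pi_p(m)\,\#\partial\Lambda_{m+1}=1/2$. Split an open self-avoiding path at its first visit to $\partial\Lambda_{m+1}$. The van den Berg--Kesten inequality gives
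\[
\pi_p(2m+1)\le\pi_p(m)^2\,\#\partial\Lambda_{m+1}=\tfrac12\pi_p(m).
\]
By symmetry, with probability at least $\pi_p(m)/12\ge c\delta^{-2}$ the $K$-cluster of $0$ lies in $\Lambda_{2m}$ and contains a cell with first coordinate $2\delta$. It then contains one of the $O(\delta^2)$ cells of $\Lambda_{2m}$ with first coordinate $\delta$. By translation invariance, any given cell $z$ has probability at least $c\delta^{-4}$ of lying in a $K$-cluster which is contained in $\Lambda_{8\delta}(z)$ and has cells with first coordinates $z_1-\delta$ and $z_1+\delta$. Such a cluster is a bridge if $z_1\in\{H,2H,\dots,n-H\}$ and $9\delta\le z_2,z_3\le n-10\delta$. There are at least $cNH^2$ such cells $z$, and each cluster is counted $O(\delta^2)$ times. Hence $\E J\ge cNH^2\delta^{-6}$.
\end{proof}

\section{A preconditioner of linear complexity}\label{sec:linear}

The logarithmic overlap is forced by rare clusters that cross a fixed interface. We now let the size of the subdomains follow the local displacement $d$. They are then of bounded size on average, and the global coupling can be left to a Poisson solver.

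\subsection{Graded subdomains and transfer operator}

Define
\[
\rho_x=\max_{y\in\Z^3}\Big(d(y)-\frac{|x-y|}{1000}\Big).
\]
Then $\rho_x\ge d(x)\ge3k$, and $\rho$ has Lipschitz constant $1/1000$. We choose centres $y$ among the nodes of $\overline\Omega$ one at a time, each outside the cubes $\Lambda_{\rho_{y'}}(y')$ of the earlier centres, until these cubes cover all nodes of $\overline\Omega$. On $Q_y^+=\Lambda_{210\rho_y}(y)$ the function $\rho$ lies between $0.79\rho_y$ and $1.21\rho_y$. Distinct centres satisfy $|y-y'|>\min\{\rho_y,\rho_{y'}\}$, so the cubes $Q_y^+$ have bounded overlap.

Let $Q_y=\Lambda_{6\rho_y}(y)$, and let $V_y$ consist of the functions of $V_h$ that vanish at the nodes outside $Q_y$. At the nodes of $\overline\Omega$ define
\[
\psi_y=\frac{\zeta_y}{\sum_{y'}\zeta_{y'}},\qquad \Psi_y=\frac{\zeta_y\circ\Phi}{\sum_{y'}\zeta_{y'}\circ\Phi},\qquad\text{where }\ \zeta_y(\xi)=\max\Big\{0,\,4-\frac{|\xi-y|}{\rho_y}\Big\}.
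\]
By Lemma~\ref{lem:Phi}(i) both denominators are at least one. We obtain two partitions of unity, whose members are supported in $Q_y$ and have oscillation $\preceq1/\rho_y$ on each cell. The functions $\Psi_y$ are constant on inactive cells.

Call a centre $y$ \emph{inner} if $\dist(y,\partial\Omega)>6\rho_y$, and then put $y^*=y$. Otherwise let $y^*$ be a node with $|y^*-y|\le10\rho_y$ and $\dist(y^*,\Omega)\ge3\rho_y$. For $w\in V_h$ let $w_y$ be the mean of its nodal values over $\Lambda_{2\rho_y}(y^*)$. This mean is zero unless $y$ is inner, so
\[
\Pi w=\sum_yw_y\Psi_y
\]
defines a map $\Pi:V_h\to V_h$.

Let $A$ be the stiffness matrix, $R_y$ the restriction to the nodes of $V_y$, and $A_y=R_yAR_y^T$. Let $B_\Delta$ be a symmetric preconditioner for the Laplacian on $V_h$ which costs $O(n^3)$ operations and satisfies $w^TB_\Delta^{-1}w\asymp|w|^2_{H^1(\Omega)}$. Multigrid provides one, cf. \cite{Xu}. Our preconditioner is
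\[
B=\sum_yR_y^TA_y^{-1}R_y+\alpha_+^{-1}\,\Pi B_\Delta\Pi^T .
\]

\subsection{Convergence and cost}

We count exact arithmetic operations and comparisons.

\begin{thm}\label{thm:linear}
For every coefficient, $\kappa(BA)\preceq\chi$. Under (R), with $k$ as in Theorem~\ref{thm:upper}, the expected cost of constructing $B$ and of applying it is at most $Cn^3$, where $C$ depends only on $\eps$. Consequently, the preconditioned conjugate gradient method reduces the energy norm of the error by a factor $\eta\in(0,1)$ in an expected number of at most $Cn^3\sqrt\chi\,\log(2/\eta)$ operations.
\end{thm}
\begin{proof}
By the standard identity for additive and auxiliary space preconditioners \cite{TW,Xu},
\begin{equation}\label{eq:aux}
u^TB^{-1}u\asymp\min\Big\{\sum_ya(u_y)+\alpha_+|w|^2_{H^1}:\ u=\sum_yu_y+\Pi w,\ u_y\in V_y,\ w\in V_h\Big\}.
\end{equation}
Write $y'\sim y$ if $Q_y\cap Q_{y'}\ne\emptyset$, which includes $y'=y$. There is a bounded number of such $y'$. They satisfy $|\rho_{y'}/\rho_y-1|\le0.02$ and
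\begin{equation}\label{eq:nested}
\Lambda_{2\rho_{y'}}(y'^*)\subset\Lambda_{30\rho_y}(y).
\end{equation}
Let $\gamma_y$ be numbers that vanish unless $y$ is inner. On a cell $z\in\Lambda_{\rho_y}(y)$ of $\Omega$ we have $\sum_{y'}\gamma_{y'}\Psi_{y'}=\gamma_y+\sum_{y'\sim y}(\gamma_{y'}-\gamma_y)\Psi_{y'}$, and similarly for $\psi$. Since $\alpha_z\le\alpha_+$ on active cells, it follows that
\begin{equation}\label{eq:gamma}
\Big|\sum_y\gamma_y\psi_y\Big|^2_{H^1}+\frac1{\alpha_+}\,a\Big(\sum_y\gamma_y\Psi_y\Big)\preceq\sum_y\rho_y\sum_{y'\sim y}|\gamma_y-\gamma_{y'}|^2 .
\end{equation}

For $\gamma_y=w_y$, the right hand side is $\preceq|w|^2_{H^1}$, by \eqref{eq:nested} and the ordinary Poincar\'e inequality. Thus $a(\Pi w)\preceq\alpha_+|w|_{H^1}^2$. Together with the bounded overlap and \eqref{eq:aux}, this gives $a(u)\preceq u^TB^{-1}u$.

For the converse, given $u\in V_h$, put $c_y=\mu(y^*,2\rho_y)$. This number vanishes unless $y$ is inner. For $y'\sim y$ we have $d\le1.21\rho_y\le2\rho_{y'}$ on $Q_y^+$. So Lemma~\ref{lem:poincare} applies to \eqref{eq:nested}, and gives
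\begin{equation}\label{eq:cy}
\rho_y^{-2}\,\|\bar u-c_{y'}\|^2_{\Lambda_{30\rho_y}(y)}+\alpha_-\rho_y\,|c_y-c_{y'}|^2\preceq a_{Q_y^+}(u).
\end{equation}
Let $w=\sum_yc_y\psi_y$ and $u_y=\Psi_y(u-w_y)\in V_y$. Then $u=\sum_yu_y+\Pi w$. By \eqref{eq:gamma} and \eqref{eq:cy}, $\alpha_+|w|^2_{H^1}\preceq\chi\,a(u)$. Each $w_y$ is a convex combination of the $c_{y'}$ with $y'\sim y$. Hence \eqref{eq:product}, \eqref{eq:active} and \eqref{eq:cy} yield
\[
a(u_y)\preceq\chi\Big(a_{Q_y^+}(u)+\rho_y^{-2}\|\bar u-w_y\|^2_{\Lambda_{30\rho_y}(y)}\Big)\preceq\chi\,a_{Q_y^+}(u).
\]
Summing over $y$ gives $u^TB^{-1}u\preceq\chi\,a(u)$, and so $\kappa(BA)\preceq\chi$.

We turn to the cost. Ponds and bad blocks are found with a bounded amount of work per cell. All bad blocks lie in a cube of side $O(n)$. The part of a path between its first and last visit to this cube contributes at least $-O(n)$ to \eqref{eq:X}, since $\tau_\nu\ge0$. Hence every path has $X\ge-O(n)$, and $d=O(n)$. A minimizing path has $X\le1$, so it makes at most $O(n)$ consecutive steps between good blocks. Therefore only a cube of side $O(n)$ is involved in computing $\Phi$ and $\rho$ on $\overline\Omega$. Both $\varphi_\nu$ and $-1000\rho$ solve shortest path problems there, with edge lengths $0$ or $1$ and integer initial values of size $O(n)$. A bucket queue solves these in $O(n^3)$ operations.

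Choosing the centres, forming and applying $\Pi$, and factorizing and solving with all the $A_y$ costs $O(n^3+\sum_y\rho_y^9)$. By Lemma~\ref{lem:tail},
\[
\Prob(\rho_x>r)\le C\sum_{y\in\Z^3}e^{-(r+|x-y|/1000)/k}\le Ce^{-r/k}.
\]
Hence $\E\sum_y\rho_y^9\le\sum_{x\in\overline\Omega\cap\Z^3}\E\rho_x^9\le Cn^3$. The last statement follows because the bound on $\kappa(BA)$ holds for every realization.
\end{proof}

\section{Concluding remarks}

In the upper bounds, randomness is used only through Lemma~\ref{lem:tail}. Its proof needs only that blocks are bad with probability at most $\eta_0$, and that sets of cells at distance $k$ or more are independent. Theorems~\ref{thm:upper} and~\ref{thm:linear} therefore hold for any such field, with constants depending on $k$. For instance, a block is good if all values in $\Lambda_{3k}(kb)$ lie in $[\alpha_-,\alpha_+]$, so it suffices that $\Prob(\alpha_z\notin[\alpha_-,\alpha_+])\le\eta_0(6k+1)^{-3}$. For correlated fields we do not prove that the quantiles can be taken close to the critical level.

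The results have three further limitations. The coefficient varies on the scale of the mesh, and we do not treat refinement of the mesh for a fixed medium. For two materials at exactly $p=p_c$, our upper bounds give only $\chi=K$. Finally, the value of $k$ supplied by the proof is large and not explicit. The condition number estimates hold for every $k$, but we have not tested numerically which values give small coarse spaces in practice.

\end{document}
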